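# Relative Distance and Angle Distortion in Deep Neural Networks with Random Gaussian Weights: The Optimal Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gulcu and Güngör showed that a ReLU layer with Gaussian weights changes squared distances according to an explicit formula, up to an additive error. Xia and Zhou obtained a relative error for one layer, with an unspecified dependence of the width on the accuracy. We prove a relative error bound for any number $L$ of layers and determine the width it requires. Let $k$ be the squared Gaussian width of the normalized differences of the data directions. Then $C\varepsilon^{-2}kL^2$ neurons per layer suffice for all output distances to be within a factor $1\pm\varepsilon$ of their infinite-width values. For the angles, $C\varepsilon^{-2}kL\log(2L)$ neurons suffice. Neither bound can be lowered by more than an absolute constant factor, even when the data set is $\mathbb R^n$.

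**Index Terms.** Deep neural networks, random weights, bi-Lipschitz embeddings, Gaussian width, chaining.

## I. Introduction

Deep neural networks (DNNs) with random weights are the starting point of training and are also used as feature maps. Giryes, Sapiro and Bronstein [1] studied how one such layer deforms a data set. Gulcu and Güngör [2] corrected a sign in the distance formula of [1] and concluded that larger angles lead to stronger shrinkage. The error in both works is additive, so nothing is said about pairs that are closer than the error. This matters in a deep network, where every angle has become $O(1/L)$ after $L$ layers.

Two later papers are closest to ours. Xia and Zhou [3] proved the formula of [2] with a relative error on cones. They treat one layer and leave the optimization in the accuracy open. Matzberger and Prochno [4] found the bi-Lipschitz constants of the infinite-width network of depth $L$, and obtained stable inversion on $\mathbb R^n$ at a width of order $nL^3\log(eL)$. They also showed that the distance between the images of a fixed antipodal pair is far from its infinite-width value when the width $m$ satisfies $\sqrt m\ll L\ll m$.

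Our proofs borrow from several other works. Buchanan, Gilboa and Wright [5] used martingales across the layers to prove uniform kernel concentration. Counting the neurons that change state near a reference input appears in [5], [6]. The product formula for the Jacobian is due to Hanin and Nica [7]. Dirksen et al. [8] found, by chaining and Sudakov minoration, a factor $\sqrt{\log(eL)}$ in the Lipschitz constant of scalar-valued networks of width at least $CnL^6\log(eL)$.

In this work, we find the width at which a deep network follows the iterated formula of [2] with a small relative error for all pairs at once. Section II states the result for distances. Section III treats angles and shrinkage, and reduces all these results to one proposition, which is proved in Sections IV and V. Section VI gives the matching lower bounds, and Section VII discusses the consequences.

## II. Problem Definition and the Relative Distance Distortion Result

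Let $\rho(t)=\max(t,0)$ act coordinatewise, and let $\psi(\theta)=(\sin\theta-\theta\cos\theta)/\pi$. We write $\|\cdot\|$ for the Euclidean and operator norms. For a bounded set $V$, put
$$\operatorname{rad}V=\sup_{v\in V}\|v\|,\qquad w(V)=\mathbb E\sup_{v\in V}\langle g,v\rangle,$$
where $g$ is standard Gaussian. The positive constants $c,C$ are absolute unless stated otherwise and may change from line to line.

If $M\in\mathbb R^{m\times n}$ has i.i.d. $N(0,1/m)$ entries, then [2], [9]
$$E(x,y):=\mathbb E\|\rho(Mx)-\rho(My)\|^2=\tfrac12\|x-y\|^2-\|x\|\|y\|\psi(\angle(x,y)).\tag{1}$$
We recall the two uniform versions of (1) mentioned above.

**Theorem (Theorem 1 in [2]).** *Let $K$ lie in the unit ball and let $m\ge C\delta^{-4}w(K-K)^4$. With high probability, $\big|\|\rho(Mx)-\rho(My)\|^2-E(x,y)\big|\le\delta$ for all $x,y\in K$.*

**Theorem (Theorem 3.1 in [3]).** *If $K$ is a cone and $m\ge C_\delta\, w((K-K)\cap\mathbb B^n_1)^2$, where $\mathbb B_1^n$ is the unit ball, the error $\delta$ can be replaced by $\delta\|x-y\|^2/2$.*

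Now let $n\geq2$, and let $W_1\in\mathbb R^{m\times n}$ and $W_2,\dots,W_L\in\mathbb R^{m\times m}$ have i.i.d. $N(0,2/m)$ entries. Put
$$F_0(x)=x,\qquad F_l(x)=\rho(W_lF_{l-1}(x)).$$
Thus $F_1=\sqrt2\,\rho(M\,\cdot)$, and each $F_l$ is positively homogeneous.

It is convenient to measure an angle $\theta$ by its chord $b=2\sin(\theta/2)$. By (1), an infinitely wide layer preserves norms and replaces $b$ by
$$f(b)=\sqrt{b^2-2\psi(\theta)}.$$
For nonzero $x,y$, let $b=b_0$ be the chord of $\angle(x,y)$, let $b_l=f(b_{l-1})$, and let $\theta_l$ be the angle with chord $b_l$. The infinite-width distance $d_L$ is defined by
$$d_L(x,y)^2=(\|x\|-\|y\|)^2+\|x\|\|y\|b_L^2,$$
where the last term is zero if $x$ or $y$ is zero. In particular $d_1^2=2E$.

We will need some properties of $f$. Since $\psi'(\theta)=\theta\sin\theta/\pi$, the derivative of $f^2$ with respect to $b^2$ is $1-\theta/\pi$. Hence $f^2$ is an increasing concave function of $b^2$. It follows that $f(b)/b$ decreases from $1$ to $1/\sqrt2$ on $(0,2]$, and
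$$0\le f'(b)\le f(b)/b\le1.\tag{2}$$
Also $\psi(\theta)$ is of order $b^3$, so $1/f-1/b=2\psi/(bf(b+f))$ is of order one. Therefore
$$cl\le 1/b_l-1/b\le Cl.\tag{3}$$

For a data set $K\subset\mathbb R^n$, define
$$X=\Big\{\frac{x}{\|x\|}:x\in K\setminus\{0\}\Big\},\qquad U=\Big\{\frac{x-y}{\|x-y\|}:x,y\in X,\ x\ne y\Big\}.$$
We assume that $X$ has at least two points, and we fix any number
$$k\ge\max\{1,w(U)^2\}.$$
One can always take $k=n$. One can take $k=C\log|K|$ for a finite set and $k=Cs\log(en/s)$ for $s$-sparse vectors. For a cone, $U\subset(K-K)\cap\mathbb B_1^n$, so $w(U)$ is at most the parameter of [3].

**Theorem 1.** *Let $L\ge1$, $0<\varepsilon\le1/2$ and $m\ge C\varepsilon^{-2}kL^2$. With probability at least $1-e^{-k}$,*
$$\Big|\|F_L(x)-F_L(y)\|^2-d_L(x,y)^2\Big|\le\varepsilon\,d_L(x,y)^2\qquad\text{for all }x,y\in K.\tag{4}$$

For $L=1$, this is the estimate of [2] with $\varepsilon E(x,y)$ in place of $\delta$. It also shows that $C_\delta=C\delta^{-2}$ is admissible in [3].

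## III. Relative Angle Distortion and Shrinkage Bounds

Angles are controlled at a smaller width than distances.

**Theorem 2.** *Let $L\ge1$, $0<\varepsilon\le1/2$ and $m\ge C\varepsilon^{-2}kL\log(2L)$. With probability at least $1-e^{-k}$, all nonzero $x,y\in K$ satisfy $\big|\|F_L(x)\|-\|x\|\big|\le\varepsilon\|x\|$ and*
$$\big|\angle(F_L(x),F_L(y))-\theta_L\big|\le\varepsilon\,\theta_L.\tag{5}$$

Corollary 2 in [2] places $\|\rho(Mx)-\rho(My)\|^2$ between $\frac14\|x-y\|^2-\delta$ and $\frac12\|x-y\|^2+\delta$. To state its deep counterpart, let $a_L$ be the value of $b_L/b$ at $b=2$. Then $a_1=1/\sqrt2$, and $a_L$ is of order $1/L$ by (3). The numbers $a_L$ and $1$ are the optimal Lipschitz bounds on $\mathbb R^n$ at infinite width [4, Theorem A].

**Corollary 3.** *Under the conditions of Theorem 2, with probability at least $1-e^{-k}$,*
$$(1-\varepsilon)a_L\|x-y\|\le\|F_L(x)-F_L(y)\|\le(1+\varepsilon)\|x-y\|\qquad\text{for all }x,y\in K.$$

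From here on, a *pair* is $t=(x,y)$ with distinct $x,y\in X$. We put $b=\|x-y\|$, $u=(x-y)/b$, and
$$x_l=\frac{F_l(x)}{\|F_l(x)\|},\qquad B_l=\|x_l-y_l\|,\qquad u_l=\frac{x_l-y_l}{B_l},\qquad \Lambda_l=\log\frac{\|F_l(x)\|}{\|F_l(y)\|}.$$
Primed letters refer to a second pair $t'$. We also put
$$h=k/m,\qquad \eta_l=\sqrt{hl\log(2l)}.$$

**Proposition 4.** *Suppose $\eta_L\le c$. With probability at least $1-Ce^{-k}$, every pair satisfies*
$$\big|\log\|F_L(x)\|\big|+\big|\log(B_L/b_L)\big|+|\Lambda_L|/b\le C\eta_L,\tag{6}$$
*and, if $L\sqrt h\le1$, also*
$$|\Lambda_L|\le CL\sqrt h\;b_L.\tag{7}$$

*Proof of Theorems 1 and 2 and Corollary 3.* Apply the proposition with $k$ multiplied by a constant, so that the failure probability is at most $e^{-k}$. If $x,y$ lie on one ray or one of them is zero, all assertions follow from homogeneity and the norm estimate in (6).

Both angles in (5) lie in $[0,\pi/2]$, where the logarithm of an angle is a Lipschitz function of the logarithm of its chord. So (6) gives Theorem 2.

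Let $\Psi(\nu,b)=4\sinh^2(\nu/2)+b^2$. With $S=2\sinh(|\nu|/2)$ and $0<b\le2$, we have
$$|\partial_\nu\log\Psi(\nu,b)|=\frac{S\sqrt{4+S^2}}{S^2+b^2}\le\frac3b.\tag{8}$$
Take a pair $(x,y)$, scalars $\alpha,\beta>0$, and $\nu=\log(\alpha/\beta)$. Then
$$\|\alpha x-\beta y\|^2=\alpha\beta\Psi(\nu,b),\qquad d_L(\alpha x,\beta y)^2=\alpha\beta\Psi(\nu,b_L).$$
By (6),
$$\|F_L(\alpha x)-F_L(\beta y)\|^2=\alpha\beta\|F_L(x)\|\|F_L(y)\|\Psi(\nu+\Lambda_L,B_L)=\alpha\beta e^{O(\eta_L)}\Psi(\nu+\Lambda_L,b_L).$$
Theorem 1 follows from (7), (8) and $\eta_L\le CL\sqrt h$.

Since $f$ increases and $f(b)/b$ decreases, we have $a_Lb\le b_L\le b$. So $\Psi(\nu+\Lambda_L,b_L)/\Psi(\nu+\Lambda_L,b)$ lies in $[a_L^2,1]$. The denominator equals $e^{O(\eta_L)}\Psi(\nu,b)$ by (6) and (8), which gives Corollary 3. ∎

## IV. Linearization of the Network Around a Data Point

Besides Gaussian concentration for Lipschitz functions, we use the following standard facts [10], [11].

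- *Sudakov's inequality.* If $N$ centered, jointly Gaussian variables have pairwise $L^2$ distances at least $a$, their expected maximum is at least $ca\sqrt{\log N}$.
- *Chevet's inequality.* For a standard Gaussian matrix $G$,
$$\mathbb E\sup_{v\in V,\,z\in Z}\langle Gv,z\rangle\le C\big(w(V)\operatorname{rad}Z+w(Z)\operatorname{rad}V\big).$$
- *Talagrand's theorem.* A bounded set $V$ has nested partitions $\mathcal V_i$, $i\geq0$, with at most $2^{2^i}$ cells and $\sup_v\sum_i2^{i/2}\operatorname{diam}\mathcal V_i(v)\le Cw(V)$. If a process on $V$ has increments of subgaussian norm at most $\kappa\|v-v'\|$, its oscillation is at most $C\kappa(w(V)+\sqrt q\operatorname{diam}V)$ with probability at least $1-2e^{-q}$.

We also use Bernstein's inequality for martingales in the following form. Let $Y_l$ be determined by $W_1,\dots,W_l$. Suppose that, given $W_1,\dots,W_{l-1}$, it is the average of $m$ i.i.d. centered variables with subexponential norm at most $R$ and $L^4$ norm at most $\tau_l$. Then, except with probability $2e^{-q}$,
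$$\max_{l\le\ell}|Y_1+\dots+Y_l|\le C\Big(\frac qm\sum_{l\le\ell}\tau_l^2\Big)^{1/2}+\frac{CRq}m.\tag{9}$$
Indeed, each such variable $Z$ satisfies $\mathbb Ee^{aZ}\le1+a^2\|Z\|_{L^4}^2\|e^{|aZ|}\|_{L^2}\le e^{Ca^2\tau_l^2}$ for $|a|\le c/R$, and the usual exponential supermartingale gives (9). If the conditional norm bounds hold only on some event, we stop at their first violation. Then (9) holds on that event, except with probability $2e^{-q}$.

Put
$$\lambda=\log(1/h),\qquad p=k\lambda,\qquad\sigma=\sqrt{Lp/m}=\sqrt{Lh\lambda}.$$
In this section $h$ and $\sigma$ are assumed small, so that $L\le1/h\le e^p$. We say that an estimate holds *with overwhelming probability* (w.o.p.) if, for each $A\ge1$, it holds with probability at least $1-e^{-Ap}$ whenever $h,\sigma\le c(A)$, with constants depending only on $A$. Any $e^{Cp}$ such estimates hold simultaneously w.o.p.

Fix $o\in X$. Let $o_0=o$, and let $o_l$ be the normalization of $\rho(W_lo_{l-1})$, or a fixed unit vector if that is zero. Let $P_l$ be the projection onto $o_l^\perp$. Let $D_l$ be the diagonal $0$–$1$ matrix selecting the positive coordinates of $W_lo_{l-1}$. Define
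$$J_{l,j}=D_lW_l\cdots D_{j+1}W_{j+1},\qquad J_{j,j}=I,\qquad J_l=J_{l,0}.$$
Then $F_l(o)=J_lo$. We set $W_{L+1}=0$.

Given an integer $s$, let $N_j(v)$ be the Euclidean norm of the $s$ largest entries, in absolute value, of the concatenated vector $(W_{l+1}J_{l,j}v)_{j\le l<L}$. This is a seminorm, and $N_L=0$.

**Lemma 5.** *Let $k\le s\le A'k$, and allow the constants to depend on $A'$. Fix $j$ and a bounded set $V$, and put $\mu(V)=\operatorname{rad}V+w(V)/\sqrt p$. W.o.p., for all $j\le l\le L$ and $v\in V$,*
$$\|J_{l,j}v\|+\|W_{l+1}J_{l,j}v\|\le C\mu(V),\qquad N_j(v)\le C\sqrt{h\lambda}\,\mu(V).\tag{10}$$
*Also $\|J_{L,1}\|\le C\sqrt L$ w.o.p. If $v,v'$ are determined by $W_1,\dots,W_j$, then w.o.p.*
$$|\langle J_{l,j}v,J_{l,j}v'\rangle-\langle v,v'\rangle|\le C\sigma\|v\|\|v'\|\qquad(j\le l\le L).\tag{11}$$

*Proof.* Condition on $W_1,\dots,W_j$ and let $v$ be a unit vector. Changing the sign of a row of $W_l$ switches the corresponding entry of $D_l$, and preserves the square of the corresponding entry of $W_lJ_{l-1,j}v$. Hence, as in [7], the sequence $\|J_{l,j}v\|^2$ is distributed as the sequence of products $R_{j+1}\cdots R_l$. Here the $R_i$ are independent copies of $\frac2m\sum_{a=1}^m\beta_a\gamma_a^2$, with independent Bernoulli$(1/2)$ variables $\beta_a$ and standard normal $\gamma_a$.

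By (9), w.o.p. each $R_i-1$ is $O(\sqrt{h\lambda})$ and the partial sums of these variables are $O(\sigma)$. Taking logarithms gives $\|J_{l,j}v\|^2=1+O(\sigma)$, and polarization gives (11).

Next let $2\le q\le cm/L$. We have $\mathbb ER_i^q\le\mathbb Ee^{q(R_i-1)}\le e^{Cq^2/m}$. By Doob's inequality, $\max_l\|J_{l,j}v\|$ has $L^{2q}$ norm at most $C$. Moreover,
$$W_{l+1}J_{l,j}v=\sqrt{2/m}\,\|J_{l,j}v\|\,g_{l+1},$$
where the $g_{l+1}$ are independent standard Gaussian vectors. The Euclidean norm of the $s$ largest of their at most $mL$ entries has $L^{2q}$ norm at most $C\sqrt{s\log(emL/s)+q}\le C\sqrt{p+q}$. By Cauchy–Schwarz, we get $\|N(v)\|_{L^q}\le\alpha$ for every unit $v$, in each of these cases:

- $N=\|J_{l,j}\cdot\|$ with $l>j$, or $N=\|W_{l+1}J_{l,j}\cdot\|$, and $\alpha=C$;
- $N=N_j$ and $\alpha=C\sqrt{(p+q)/m}$.

We now make these bounds uniform. The case $j=L$ is trivial, so let $j<L$ and $G=\sqrt{m/2}\,W_{j+1}$. In each case $N(v)=\sup_{z\in Z}\langle Gv,z\rangle$ for a symmetric set $Z$ determined by $Go_j$ and $W_{j+2},\dots,W_L$. This set is independent of $GP_j$.

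The pointwise bound for one unit vector orthogonal to $o_j$ therefore gives
$$\big\|w(Z)+\sqrt q\operatorname{rad}Z\big\|_{L^q}\le C\alpha.$$
Given $Z$, Chevet's inequality and Gaussian concentration bound the $L^q$ norm of $\sup_{v\in V}N(P_jv)$ by
$$C\big(w(Z)+\sqrt q\operatorname{rad}Z\big)\operatorname{rad}V+Cw(V)\operatorname{rad}Z.$$
Since $N(v-P_jv)\le N(o_j)\operatorname{rad}V$, we obtain
$$\Big\|\sup_{v\in V}N(v)\Big\|_{L^q}\le C\alpha\big(\operatorname{rad}V+w(V)/\sqrt q\big).$$
Markov's inequality, with $q$ a large multiple of $p$, proves (10). Taking $j=1$, $V=\mathbb B^m_1$ and $q=cm/L$ gives the bound on $\|J_{L,1}\|$. ∎

The next lemma rests on the fact that an input near $o$ changes the state of only $O(k)$ neurons in the whole network.

**Lemma 6.** *Fix $o\in X$ and a unit vector $a\in\mathbb R^n$. W.o.p. the following holds for all $l\le L$ and all pairs with $x,y$ within distance $h^6$ of $o$. We have $\|F_l(o)\|=1+O(\sigma)$, and $z_l=(F_l(x)-F_l(y))/b$ satisfies*
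$$\|z_l\|\le C,\qquad\|z_l-J_lu\|\le C\sigma,\qquad|\langle J_la,z_l-J_lu\rangle|\le C\sigma^2,\tag{12}$$
$$\frac{x_l-y_l}b=\frac{P_lz_l}{\|F_l(o)\|}+O(h^6),\qquad\frac{\Lambda_l}b=\frac{\langle z_l,o_l\rangle}{\|F_l(o)\|}+O(h^6).\tag{13}$$

*Proof.* The estimate for $\|F_l(o)\|$ follows from (11).

Call neuron $i$ of layer $l$ *critical* if $|(W_lF_{l-1}(o))_i|\le h^4/\sqrt m$. When $\|F_{l-1}(o)\|\ge1/\sqrt2$, this forces $|\sqrt{m/2}\,(W_lo_{l-1})_i|\le h^4$. The $mL$ variables $\sqrt{m/2}\,(W_lo_{l-1})_i$ are independent and standard normal. With $s_0=\lceil Ak\rceil$, the probability that $s_0$ of them are this small is at most
$$(emLh^4/s_0)^{s_0}\le(eh^2)^{s_0}\le e^{-Ap}.$$
So we may assume that there are at most $s_0$ critical neurons. Set $s=s_0+\lceil2k\rceil$. Apply (10) to $U\cup\{a\}$ for $j=0$, and to the $s$-sparse unit vectors for $j\ge1$. All these sets have $\mu(V)\le C$.

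Put $v_l=z_l-D_lW_lz_{l-1}$, so that
$$z_l=J_lu+\sum_{j=1}^lJ_{l,j}v_j.\tag{14}$$
Difference quotients of $\rho$ lie in $[0,1]$, so $|v_l|\le|W_lz_{l-1}|$ coordinatewise. Say that $x$ *flips* a neuron if the neuron is active for exactly one of $x$ and $o$. Then $v_l$ is supported on the neurons flipped by $x$ or $y$.

We claim that every $x\in X$ within $h^6$ of $o$ flips at most $k/L$ noncritical neurons in each layer. Suppose this holds for layers $1,\dots,l$, where $l\geq 0$. Then $(v_1,\dots,v_l)$ has at most $s$ nonzero entries. By (14) and (10), its Euclidean norm $Q$ satisfies
$$Q\le N_0(u)+\sum_{j=1}^lN_j(v_j)\le C\sqrt{h\lambda}\,(1+\sqrt L\,Q).$$
Since $\sigma$ is small, $Q\le C\sqrt{h\lambda}$. Hence
$$\sum_{j=1}^l\|v_j\|\le\sqrt L\,Q\le C\sigma.\tag{15}$$
Now (14) and (10) give the first two bounds in (12), and also $\|W_{l+1}z_l\|\le C$.

Taking $y=o$, the inputs to $\rho$ in layer $l+1$ for $x$ and for $o$ differ by a vector of norm at most $Ch^6$. Flipping a noncritical neuron requires a change of at least $h^4/\sqrt m$. So at most $Ch^4m=Ch^3k\le k/L$ such neurons are flipped. This completes the induction.

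For the third bound in (12), take a $1/2$-net of the unit sphere of each $s$-dimensional coordinate subspace. These nets have at most $e^{Cp}$ points in total. For each such point $v$ and $1\le j\le l$, (11) and (10) give w.o.p.
$$|\langle J_la,J_{l,j}v\rangle|\le|\langle J_ja,v\rangle|+C\sigma\le N_0(a)+C\sigma\le C\sigma.$$
By linearity, this extends to all $s$-sparse unit vectors at the cost of a factor $2$. Combining it with (14) and (15) proves the bound.

Finally, $F_l(x)$ and $F_l(y)$ lie within $Ch^6$ of $F_l(o)$. Integrating the derivatives of $z\mapsto z/\|z\|$ and $z\mapsto\log\|z\|$ along the segment between them gives (13). ∎

The set $U$ need not have small nets at fine scales. We therefore have to compare pairs whose directions $u$ are only moderately close.

**Lemma 7.** *Fix an absolute constant $C_0$ and a pair $t'$ with $b'\le h^6$. W.o.p., every pair $t$ with $x,y$ within $h^6$ of $x'$ and $\|u-u'\|\le C_0/\sqrt\lambda$ satisfies*
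$$\big|(B_L/b)^2-(B'_L/b')^2\big|+\big|\Lambda_L/b-\Lambda'_L/b'\big|\le C(\sqrt{Lh}+\sigma^2).$$

*Proof.* Take $o=x'$ and write $J=J_L$. The set of the vectors $u-u'$ in question has $\mu\le C/\sqrt\lambda$, so $\|J(u-u')\|\le C/\sqrt\lambda$ by (10). Apply (12) with $a=u'$ and with $a=o$, and note that $\sigma/\sqrt\lambda=\sqrt{Lh}$. This gives
$$\|z_L\|^2=\|Ju\|^2+O(\sqrt{Lh}+\sigma^2),\qquad\langle z_L,o_L\rangle=\langle Ju,o_L\rangle+O(\sigma^2).$$
All these quantities are bounded. By (13), it remains to show that $\|Ju\|$ and $\langle Ju,o_L\rangle$ oscillate by at most $C\sqrt{Lh}$ over the pairs in question.

Since $u\perp x+y$, we have $|\langle u,o\rangle|\le h^6$. Replacing $u$ by $\tilde u=P_0u/\|P_0u\|$ thus changes $Ju$ by $O(h^6)$. The vectors $\tilde u$ form a set of Gaussian width at most $2\sqrt k$ and diameter at most $C/\sqrt\lambda$.

Condition on $W_1o,W_2,\dots,W_L$. This fixes $o_L$ and $H=J_{L,1}D_1$, and we may assume $\|H\|\le C\sqrt L$. The two quantities have the form $\varphi(W_1\tilde u)$, where $\varphi=\|H\cdot\|$ or $\varphi=\langle H\cdot,o_L\rangle$ is $C\sqrt L$-Lipschitz.

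We use an argument of Schechtman [12]. For unit vectors $v,v'\perp o$, the Gaussian vectors $W_1(v+v')$ and $W_1(v-v')$ are independent. Given the first, $\varphi(W_1v)-\varphi(W_1v')$ is an odd Lipschitz function of the second. So it has subgaussian norm at most $C\sqrt{L/m}\,\|v-v'\|$. By Talagrand's theorem, the oscillation is w.o.p. at most
$$C\sqrt{L/m}\,\big(\sqrt k+\sqrt{p/\lambda}\big)\le C\sqrt{Lh}.\qquad∎$$

## V. Accumulation of the Errors over the Layers

We now prove Proposition 4. For $1\le l\le L$ we have $\lambda\le2\log(2l)+2\log(1/\eta_l)$, and hence
$$lh\lambda=\eta_l^2\lambda/\log(2l)\le C\eta_l.\tag{16}$$
In particular $\sigma^2\le C\eta_L$, so Section IV applies. We will use at most $e^{Cp}$ estimates that hold w.o.p. We fix an absolute $A$ for which their total failure probability is at most $e^{-p}\le e^{-k}$.

**Step 1: One layer.** For distinct unit vectors $x,y$ in any dimension, write $t=(x,y)$ and
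$$\Delta_t(g)=\frac{\rho(g^Tx)-\rho(g^Ty)}{b}.$$
Then $|\Delta_t|\le|g^Tu|$, and $\mathbb E\Delta_t^2=f(b)^2/(2b^2)\in[1/4,1/2]$. The vector
$$\phi_t(g)=\Big(2\rho(g^Tx)^2-1,\ \ 2\rho(g^Ty)^2-1,\ \ \frac{\Delta_t^2}{\mathbb E\Delta_t^2}-1,\ \ 2\Delta_t\big(\rho(g^Tx)+\rho(g^Ty)\big)\Big)$$
has centered coordinates of bounded subexponential norm. We claim that if $r=\|x-x'\|+\|y-y'\|\le1$, then
$$\|\phi_t-\phi_{t'}\|_{L^4}\le C\big(\|u-u'\|+r^{1/32}\big).\tag{17}$$
By Hölder's inequality, it suffices to prove this bound for $\|\Delta_t-\Delta_{t'}\|_{L^8}$. If $b\ge\sqrt r$, that norm is at most $Cr/b\le C\sqrt r$. If $b<\sqrt r$, the inner products of $g$ with the four points have a common sign outside an event of probability $C\sqrt r$. Outside this event $|\Delta_t-\Delta_{t'}|\le|g^T(u-u')|$. The event itself contributes at most $C(\sqrt r)^{1/16}$ by Hölder's inequality. This proves (17).

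For a pair $t$, let $\xi_l(t)\in\mathbb R^4$ be the average of $\phi_{(x_{l-1},y_{l-1})}$ over the rows of $\sqrt{m/2}\,W_l$. Set $\xi_l=0$ if $x_{l-1},y_{l-1}$ are undefined or equal. Put $S_l=\xi_1+\dots+\xi_l$.

Let $\alpha=\|\rho(W_lx_{l-1})\|$ and $\beta=\|\rho(W_ly_{l-1})\|$. By the definitions,
$$\alpha^2=1+\xi_l^{(1)},\qquad\beta^2=1+\xi_l^{(2)},\qquad\alpha^2-\beta^2=B_{l-1}\xi_l^{(4)},$$
$$(\alpha-\beta)^2+\alpha\beta B_l^2=f(B_{l-1})^2(1+\xi_l^{(3)}).$$
As long as the $\xi_l$ are small, the pair therefore never degenerates, and
$$\log B_l=\log f(B_{l-1})+\tfrac12\xi_l^{(3)}-\tfrac14\big(\xi_l^{(1)}+\xi_l^{(2)}\big)+O(\|\xi_l\|^2),\tag{18}$$
$$\Lambda_l-\Lambda_{l-1}=\tfrac12B_{l-1}\big(\xi_l^{(4)}+O(\|\xi_l\|^2)\big).\tag{19}$$

By (2), $\log(f(B_{l-1})/b_l)$ equals $\log(B_{l-1}/b_{l-1})$ times a number in $[0,1]$. Unrolling (18) thus expresses $\log(B_l/b_l)$ as a sum of the one-layer errors, with weights in $[0,1]$ that are nondecreasing in the layer index. We sum by parts, and also use $\|F_l(x)\|^2=\prod_{i\le l}(1+\xi_i^{(1)})$, to get
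$$\big|\log\|F_l(x)\|\big|+|\log(B_l/b_l)|\le C\max_{i\le l}\|S_i\|+C\sum_{i\le l}\|\xi_i\|^2.\tag{20}$$

**Step 2: Partitions.** The points of $X$ within distance $r$ of a given $o\in X$ form a set of Gaussian width at most $rw(U)$. By Sudakov's inequality, this set is covered by $e^{Ck}$ balls of radius $r/2$ centered in $X$. Iterating, $X$ is covered by $(2/r)^{Ck}$ sets of diameter at most $r$, for every $r\le1$.

For integers $0\le j\le\log_2\lambda$, put $\lambda_j=2^{-j}\lambda$ and $h_j=e^{-\lambda_j}$. Thus $h_0=h$. Classify the pairs by the positions of $x$ and $y$ in a partition of $X$ into sets of diameter at most $h_j^{14}$, and by the position of $u$ in Talagrand's partition of $U$ of index $\lceil\log_2p\rceil-j$. Let $\mathcal T_j$ be the common refinement of these classifications over all levels $j'\ge j$.

The partitions $\mathcal T_j$ are nested, $\mathcal T_0$ is the finest, and $|\mathcal T_j|\le e^{Ck\lambda_j}$. If $r_j(t)$ is the diameter of the set of directions $u$ in the cell $\mathcal T_j(t)$, then
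$$\sum_j\sqrt{\lambda_j}\,r_j(t)\le C.\tag{21}$$
Choose a representative $\pi_jt$ in each cell. Let $T$ be the set of all representatives, so that $|T|\le e^{Cp}$. By (9) and (20), w.o.p.
$$\|\xi_l\|\le C\sqrt{h\lambda},\qquad\|S_l\|\le C\sigma,\qquad b_l/2\le B_l\le2b_l\qquad(t\in T,\ l\le L).\tag{22}$$

**Step 3: Close pairs stay close.** Fix $1\le\ell\le L$ and a level $j$ with $\lambda_j\ge C_1\log(2\ell)$. Here $C_1$ is a large absolute constant, chosen after $A$.

Apply Lemmas 5 and 6 to the first $\ell$ layers, with the larger number $mh_j$ in place of $k$. Then $h$ becomes $h_j$, $\sigma$ becomes $\sqrt{\ell h_j\lambda_j}\le h_j^{1/4}$, and $p$ becomes $mh_j\lambda_j\ge p$. The choice of $C_1$ ensures the smallness hypotheses, and the failure probabilities do not increase.

We claim that w.o.p., for all $t,t'\in T$ in a common cell of $\mathcal T_j$ and all $l\le\ell$,
$$\|x_l-x'_l\|+\|y_l-y'_l\|\le Ch_j^{14},\qquad\|u_l-u'_l\|\le C\big(\|u-u'\|+h_j^{1/4}\big).\tag{23}$$
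The first bound follows from $\|z_l\|\le C$ in (12), applied at $o=x$ and at $o=y$.

If $b\ge h_j^7$, then $B_l\ge ch_j^8$ by (22) and (3). The second bound then follows from the first.

If $b<h_j^7$, all four points lie within $h_j^6$ of $o=x$. By (12), (13), and (10) with $V=\{u-u'\}$, the vectors $(x_l-y_l)/b$ and $(x'_l-y'_l)/b'$ differ by at most $C(\|u-u'\|+h_j^{1/4})$. The first of them has norm $B_l/b\ge c$, again by (22) and (3). Normalizing both vectors proves (23).

**Step 4: Chaining.** Let $j_*$ be the largest level with $\lambda_j\ge C_1\log(2\ell)$, or $j_*=0$ if there is none. In either case $\lambda_{j_*}\le2C_1\log(2\ell)$. Applying (9) with $q=Ck\log(2\ell)$ to each representative of $\mathcal T_{j_*}$ gives
$$\|S_\ell(\pi_{j_*}t)\|\le C\eta_\ell.$$

For $1\le j\le j_*$, there are at most $e^{Ck\lambda_j}$ links $(\pi_{j-1}t,\pi_jt)$, and both ends lie in $\mathcal T_j(t)$. By (17), (23), and (9) with $q=Ck\lambda_j$,
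$$\|S_\ell(\pi_{j-1}t)-S_\ell(\pi_jt)\|\le C\big(r_j(t)+h_j^{1/4}\big)\sqrt{\ell h\lambda_j}+Ch\lambda_j.$$
We have $\sum_je^{-\lambda_j/4}\sqrt{\lambda_j}\le C$. Together with (21), this shows that the link bounds sum to at most $C\sqrt{\ell h}+Ch\lambda\le C\eta_\ell$.

With large enough constants in $q$, these uses of (9) fail with total probability at most $C(2\ell)^{-2k}$. The sum over $\ell$ is at most $Ce^{-k}$. Thus, on the set $T_0$ of representatives of $\mathcal T_0$, we have $\|S_l\|\le C\eta_l$ for all $l\le L$. By (20), (22) and (16),
$$\big|\log\|F_l(x)\|\big|+|\log(B_l/b_l)|\le C\eta_l\qquad(t\in T_0,\ 1\le l\le L).\tag{24}$$

**Step 5: The ratio of the norms.** For $t\in T_0$, (19) and (22) give $2\Lambda_L=\Sigma_1+\Sigma_2+\Sigma_3$, where
$$\Sigma_1=\sum_{l=1}^Lb_{l-1}\xi_l^{(4)},\qquad\Sigma_2=\sum_{l=1}^L(B_{l-1}-b_{l-1})\xi_l^{(4)},\qquad|\Sigma_3|\le Ch\lambda\sum_{l=1}^Lb_{l-1}.$$
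Each weight in $\Sigma_2$ is determined by the earlier layers and is at most $C\eta_Lb_{l-1}$ in absolute value, by (24). So (9), with $q=Cp$, yields
$$|\Sigma_2|\le C\eta_L\sqrt{h\lambda}\,\Big(\sum_{l=1}^Lb_{l-1}^2\Big)^{1/2}.$$

First use that $b_l$ decreases from $b_0=b$. Summation by parts gives $|\Sigma_1|\le Cb\eta_L$. Also $|\Sigma_2|\le Cb\eta_L\sigma$ and $|\Sigma_3|\le Cb\sigma^2$. This proves (6) on $T_0$.

Next use the bound $b_{l-1}\le CLb_L/l$, which follows from (3). Summation by parts on each block $2^i\le l<2^{i+1}$ gives
$$|\Sigma_1|\le CLb_L\sum_{i\ge0}2^{-i}\sqrt{h2^i(i+1)}\le CLb_L\sqrt h.$$
The same bound on $b_{l-1}$ gives
$$|\Sigma_2|+|\Sigma_3|\le CLb_L\sqrt h\,\big(\eta_L\sqrt\lambda+\sqrt h\,\lambda\log(2L)\big).$$
If $L\le h^{-1/2}$, the last bracket is at most $C(h^{1/4}\lambda+h^{1/2}\lambda^2)\le C$. This proves (7) on $T_0$.

**Step 6: All pairs.** Apply Lemma 6 at both points of every $t'\in T_0$, and apply Lemma 7 to every $t'\in T_0$ with $b'<h^7$. Let $t$ be any pair and $t'=\pi_0t$. By (12),
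$$\|F_L(x)-F_L(x')\|+\|F_L(y)-F_L(y')\|\le Ch^{14}.$$
This transfers the norm estimate from $t'$ to $t$.

Suppose $b'\ge h^7$. Each of $B_L,\Lambda_L,b,b_L$ differs from its primed version by $O(h^{14})$, where we use (2) for $b_L$. Since $b'_L\ge ch^8$, the estimates (6) and (7) pass from $t'$ to $t$.

Suppose $b'<h^7$. Then $x,y$ lie within $h^6$ of $x'$, and $\|u-u'\|\le C/\sqrt\lambda$ by (21). By Lemma 7 and (16), $(B_L/b)^2$ and $\Lambda_L/b$ differ from their primed versions by $O(\eta_L)$. By (3), both $b_L/b$ and $b'_L/b'$ equal $1+O(h^5)$. Since $\eta_L\le CL\sqrt h$, the estimates (6) and (7) again pass to $t$. This proves Proposition 4. ∎

## VI. Necessity of the Width Conditions

For $K=\mathbb R^n$, the number $w(U)^2$ is of order $n$. The following theorem therefore matches both upper bounds. Part (i) exploits the mismatch between the norms of antipodal images, which was identified for a fixed pair in [4]. We gain the factor $n$ by letting the pair depend on the weights. The use of Sudakov's inequality in part (ii) parallels [8].

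**Theorem 8.** *There are absolute constants $c,n_0>0$ such that the following holds for $K=\mathbb R^n$, $n\ge n_0$ and $L\ge1$.*

*(i) If $0<\varepsilon\le1/2$ and $m\le c\varepsilon^{-2}nL^2$, then (4) fails with probability at least $1/3$.*

*(ii) For all sufficiently large $m$, depending on $n$ and $L$, the estimate (5) with $\varepsilon=c\sqrt{nL\log(2L)/m}$ fails for some $x,y$ with probability at least $1/3$.*

*Proof.* (i) Suppose (4) holds. Let $x$ be a unit vector and $\tau=1+1/L$. By homogeneity,
$$\|F_L(\tau x)-F_L(-x)\|^2-\|F_L(x)-F_L(-\tau x)\|^2=(\tau^2-1)\big(\|F_L(x)\|^2-\|F_L(-x)\|^2\big).$$
Both terms on the left have the same infinite-width value $(\tau-1)^2+4\tau a_L^2\le C/L^2$. Also, (4) applied to $-x$ and $0$ gives $\|F_L(-x)\|^2\ge1/2$. Hence, for every unit $x$,
$$F_L(-x)\ne0,\qquad\|F_L(x)\|^2\le(1+C\varepsilon/L)\|F_L(-x)\|^2.\tag{25}$$

Let $g_i$ be the rows of $\sqrt{m/2}\,W_1$. Put $v=m^{-1/2}\sum_ig_i$ and $x=v/\|v\|$. The centered rows are independent of $v$. So $(g_i^Tx)_i$ has the law of $(\gamma_i+\mu)_i$, where the $\gamma_i$ are i.i.d. standard normal variables independent of $v$, and
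$$\mu=\frac{\|v\|}{\sqrt m}-\frac1m\sum_i\gamma_i.$$
For suitable absolute constants and $n\ge n_0$, the following hold together with probability at least $0.9$:
$$\mu\ge\frac14\sqrt{\frac nm},\qquad\Big|\frac1m\sum_i\gamma_i|\gamma_i|\Big|\le\frac C{\sqrt m},\qquad\frac1m\sum_i|\gamma_i|\ge c,\qquad\frac1m\sum_i\gamma_i^2\le C.$$
For $\mu\ge0$ we have $(\gamma+\mu)|\gamma+\mu|\ge\gamma|\gamma|+\mu|\gamma|/2$. On the above event, therefore,
$$\|F_1(x)\|^2-\|F_1(-x)\|^2=\frac2m\sum_i(\gamma_i+\mu)|\gamma_i+\mu|\ge c\sqrt{n/m},\qquad\|F_1(-x)\|^2\le C.$$

If $F_1(-x)=0$, then (25) fails. Otherwise, a reflection interchanges the directions of $F_1(x)$ and $F_1(-x)$. Given $W_1$, the factors by which the later layers multiply the two norms are thus exchangeable. With conditional probability at least $1/2$, we get
$$\|F_L(x)\|^2\ge\big(1+c\sqrt{n/m}\big)\|F_L(-x)\|^2.$$
This contradicts (25) if $m\le c\varepsilon^{-2}nL^2$ with a small enough constant.

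(ii) Let $e_1,e_2$ be orthonormal vectors. By a volume argument, there is a set $\mathcal N$ of at least $(2L)^{n-3}$ unit vectors orthogonal to both, with pairwise angles at least $c/L$. Write $J_l^o$ for the matrix $J_l$ at $o\in\mathcal N$, and put
$$Y_o=\sqrt m\,\langle J_L^oe_1,J_L^oe_2\rangle.$$
We let $m\to\infty$ with $n,L,\mathcal N$ fixed.

Apply the law of large numbers one layer at a time. It shows that the three families $(J_l^oo)_o$, $(J_l^oe_1)_o$ and $(J_l^oe_2)_o$ are asymptotically orthogonal to one another. It also gives, in probability,
$$\langle J_l^oo,J_l^{o'}o'\rangle\to\cos\theta_l,\qquad\langle J_l^oe_i,J_l^{o'}e_i\rangle\to\kappa_l:=\prod_{j=0}^{l-1}\Big(1-\frac{\theta_j}\pi\Big),$$
where $\theta_j$ refers to $o,o'$. Here we used that a neuron is active on two inputs at angle $\theta$ with probability $(1-\theta/\pi)/2$.

The contribution of layer $l+1$ to $Y_o$ is $m^{-1/2}$ times a sum of $m$ conditionally independent copies of
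$$2\cdot\mathbf 1\{g^To_l>0\}\,(g^TJ_l^oe_1)(g^TJ_l^oe_2)-\langle J_l^oe_1,J_l^oe_2\rangle.$$
These variables are conditionally centered, by the symmetry of $g$. Their conditional covariance for $o,o'$ tends to $2\kappa_l\kappa_{l+1}$, and their conditional third moments are bounded in probability. Applying the conditional central limit theorem to each layer, $(Y_o)$ converges in law to a centered Gaussian vector $(Z_o)$ with
$$\mathbb EZ_o^2=2L,\qquad\mathbb E(Z_o-Z_{o'})^2=4\sum_{l=0}^{L-1}(1-\kappa_l\kappa_{l+1}).$$

For $o\ne o'$, (3) gives $\theta_j\ge c/L$ for all $j\le L$. So $\kappa_l\le e^{-cl/L}$, and the last sum is at least $cL$. By Sudakov's inequality and Gaussian concentration, there is an absolute $c_2>0$ such that
$$\max_oZ_o>c_2\sqrt{nL\log(2L)}\tag{26}$$
with probability at least $1/2$.

With probability tending to one, $F_L$ agrees with $J_L^o$ in a neighborhood of each $o\in\mathcal N$. Suppose (5) holds. Apply it to $o$ and $o+\tau a$, where $a=(e_1\pm e_2)/\sqrt2$, and let $\tau\downarrow0$. Since $\theta_L/\tau\to1$, the ratio $\|P_LJ_L^oa\|/\|F_L(o)\|$ is within $\varepsilon$ of $1$. Polarization gives
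$$|\langle P_LJ_L^oe_1,P_LJ_L^oe_2\rangle|\le2\varepsilon\|F_L(o)\|^2.$$
By (11), we have $\|F_L(o)\|\to1$ and $\langle J_L^oe_i,o_L\rangle=O(\sqrt{(\log m)/m})$ in probability. Hence $|Y_o|\le2\varepsilon\sqrt m$ up to a term tending to zero in probability. For $\varepsilon=(c_2/4)\sqrt{nL\log(2L)/m}$, comparison with (26) shows that the failure probability of (5) has lower limit at least $1/2$. ∎

## VII. Discussions and Conclusions

The distance formula of [2] holds at every scale and can be iterated through any number of layers, once the width is of order $\varepsilon^{-2}kL^2$. For one layer, the width $\varepsilon^{-2}k$ has the same form as in Gordon's theorem for linear Gaussian projections.

The two width requirements have different causes. Relative errors in an angle accumulate like a martingale, which accounts for the factor $L$. The logarithm appears because Jacobians at inputs only $1/L$ apart are already partly decorrelated. Distances need more neurons because the first layer creates relative differences of order $\sqrt{n/m}$ between norms on $\mathbb R^n$. Later layers retain these differences while shrinking the angles to order $1/L$.

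Theorem 2 also carries the conclusion of [2] over to deep networks of finite width. Since $b_L/b$ decreases in $b$, larger input chords are contracted more strongly at every depth, up to a factor $1+O(\varepsilon)$.

Our optimality statements are worst-case statements, attained at $K=\mathbb R^n$. The lower bound for distances holds for all $\varepsilon\le 1/2$, whereas the one for angles is proved as $\varepsilon\to0$ with $n$ and $L$ fixed. Corollary 3 lowers the width used for stable inversion in [4] from order $nL^3\log(eL)$ to order $nL\log(2L)$. We do not claim that this width is necessary for that weaker property.
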